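# Semiparametric sensitivity analysis: double robustness without entanglement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensitivity analysis for unmeasured confounding can model the observed data once, or it can model two nuisance functions afresh at each value of the sensitivity parameter $\gamma$. The first approach separates modeling from untestable assumptions. The second is doubly robust. We resolve this trade-off for exponential and tail-matching tilts with scalar $\gamma$, bounded outcomes and strict positivity.

First, arbitrary $\gamma$-specific nuisance estimates can be merged into one estimate of the observed data distribution, at a cost of order $\sqrt{\log n/n}$. At every $\gamma$, the resulting one-step estimator is consistent if either nuisance estimate is. It is efficient under the usual product-rate condition and a logarithmic rate for each estimate.

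Second, we bound what $\gamma$-specific modeling can gain in an arbitrary statistical model. Let $\alpha(\gamma)$ be the best rate exponent for a nuisance function at $\gamma$, and let $\alpha_*$ be the best exponent that one fit attains for all $\gamma$ together, both capped at $1/2$. Then $\int\{\alpha(\gamma)-\alpha_*\}\,d\mathcal H(\gamma)\le\alpha_*/\log 4$, where $\mathcal H$ is logarithmic Hausdorff measure. The constant is attained. Any gain in exponent is therefore confined to a set of $\gamma$ of dimension zero.

**KEYWORDS:** causal inference; double robustness; exponential tilt; model compatibility; sensitivity analysis.

## 1 INTRODUCTION

The average causal effect of a binary treatment $T$ is $E[Y(1)]-E[Y(0)]$. When the measured covariates $X$ do not control confounding, the data do not determine the distribution of $Y(1)$ among the untreated. A sensitivity analysis specifies it as a tilt of the distribution among the treated. The size of the tilt is a parameter $\gamma$, and the effect is reported over a range of $\gamma$.

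There are two ways to estimate the resulting curve.

1. *Model the observed data.* Fit the propensity score and the conditional outcome distribution once, and use that fit at every $\gamma$. The fit can be checked without reference to $\gamma$, but the outcome model must be right.
2. *Model at each $\gamma$.* Fit a weight function and a tilted regression function, both of which depend on $\gamma$. Only one needs to be right, but the fits at different $\gamma$ need not correspond to any single distribution.

Nabi et al. (2024) call the second approach *entangled*, and adopt the first. Their analysis of smoking and birth weight thus depends on a single index outcome model. It also uses a tilt that leaves extreme birth weights unchanged, and they leave open how the second approach would extend to their broader class of tilts.

This raises two questions. Must an analysis based on one fitted distribution give up double robustness? And how much is gained by entangling? For both tilts studied by Nabi et al., we give the following answers.

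**One fit suffices.** Estimates from arbitrary $\gamma$-specific learners, however incompatible, can be merged into one distribution that is nearly as accurate as each of them (Theorem 1). With this fit, the one-step estimator of Nabi et al. is doubly robust at all $\gamma$ simultaneously (Theorem 2).

**Entangling improves rate exponents only on a set of dimension zero.** This holds in every statistical model satisfying our boundedness and positivity conditions. The total improvement obeys an inequality with a sharp constant (Theorems 3 and 4).

The second answer has two consequences. For the linear tilt, outside the exceptional set, the product-rate condition demands the same exponents as Nabi et al. demand, including $1/4$ for the outcome distribution (Corollary 1). Also, a Hölder smoothness assumption made at the true $\gamma$ either holds at every $\gamma$, with arbitrarily small loss, or rules out all $\gamma$ outside a set of dimension zero (Corollary 2).

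Section 2 reviews earlier work. Section 3 gives the model. Section 4 constructs the estimator, Section 5 bounds the gain from entanglement, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 PRIOR WORK

### 2.1 Modeling the observed data

The exponential tilt is due to Scharfstein et al. (1999) and Robins et al. (2000). Franks et al. (2020) argued for separating the observed data model from the sensitivity parameters. Zhou and Yao (2023) used flexible learners with the linear tilt. Nabi et al. (2024) derived the influence function for a larger class of tilts. Their remainder contains the squared error of the outcome fit. Chang et al. (2026) improved efficiency by using independence constraints among the covariates.

### 2.2 Modeling at each sensitivity parameter

Doubly robust estimation under a fixed tilt goes back to Scharfstein et al. (1999) and Robins and Rotnitzky (2001). Rotnitzky et al. (2021, Example 3) placed it in the class of parameters whose bias is a product of two errors. Jin and Syrgkanis (2025) showed that such product rates are optimal for many functionals when only the nuisance errors are known. Escanciano and Gazzei (2026) obtained double robustness for functionals of a conditional distribution under an exact linearity condition.

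These results treat one functional at a time. Our concern is the relation between different values of $\gamma$. It is well known that parametric selection models can identify $\gamma$ (eg, Miao et al., 2016). Corollary 2 is a nonparametric counterpart.

### 2.3 Sources of the methods

Theorem 1 adapts an idea of Chernov and Vovk (2009): one forecaster can compete with many experts, each under its own loss. We use the multiplicative update of Cesa-Bianchi et al. (2007) and an averaging argument akin to that of Wintenberger (2017). Bickel and Ritov (2003), Gopalan et al. (2022) and Kim et al. (2022) also construct one fit for many purposes.

Entire functions can be extrapolated with little loss (Batenkov et al., 2019), and growth exponents of analytic families are constant outside thin sets (Lelong and Gruman, 1986). Lemma C1 is a classical type of minimum modulus estimate (Levin, 1996). The link between logarithmic measure and potentials goes back to Erdős and Gillis (1937). To our knowledge, the sharp inequality in Proposition C4 and its statistical consequences are new.

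## 3 SENSITIVITY ANALYSIS MODEL AND IDENTIFICATION

### 3.1 Notation

We observe $n$ independent copies of $Z=(X,T,Y)$, with $Y=Y(T)\in[0,1]$. We treat $E[Y(1)]$; the other arm is symmetric.

Let $\pi(x)=P(T=1\mid X=x)$. Let $F(\cdot\mid x)$ be the distribution of $Y$ given $T=1$ and $X=x$, and let $\mu(\cdot)$ denote expectation under it. We often suppress $x$. The pair $(\pi,F)$ is equivalent to $p(x)$, the distribution of $(T,TY)$ given $X=x$.

Fix a known $\delta>0$ and a continuous function $w:[0,1]\to[0,1]$. Let $\mathcal C$ be the set of distributions of $(T,TY)$ with
$$\delta\le\pi\le1-\delta,\qquad \mu(w)\ge\delta .$$
The last condition says that $T\{w(Y)-\delta\}$ has nonnegative mean, so $\mathcal C$ is convex and weakly compact. Our positivity assumption, in force throughout, is that $p(x)\in\mathcal C$ for all $x$.

A *fit* is a measurable map $x\mapsto\tilde p(x)\in\mathcal C$ computed from the data. We write $\|\cdot\|$ for the $L_2(P_X)$ norm and $C$ for constants that may change from line to line.

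### 3.2 Model

Let $\Gamma\ni0$ be a compact interval of positive length. For $\gamma\in\Gamma$, the model of Nabi et al. is
$$dP\{Y(1)=y\mid T=0,X=x\}=q(y,x;\gamma,h)\,dF(y\mid x),\tag{1}$$
where the normalizer $h=h_\gamma(x)$ solves $\mu(q)=1$. The main case is
$$q=1-w(y)+h\,w(y)\,e^{\gamma s(y,x)},\tag{2}$$
with $s$ bounded and continuous in $y$. Taking $w\equiv1$ gives the *exponential tilt*, and taking also $s=y$ gives the *linear tilt*. Taking $w$ to be a smooth central window gives the *tail-matching tilt* of the birth weight analysis.

Section 4 allows a general $q\ge0$ under the following conditions. Dots denote derivatives in $h$, which ranges over a compact interval $I_0$.

1. The functions $q,\dot q,\ddot q$ are bounded, and $\dot q\ge\delta w$.
2. Both $q$ and $\dot q$ are continuous in $y$ and uniformly Lipschitz in $\gamma$.
3. For every distribution in $\mathcal C$ and every $(x,\gamma)$, the equation $\mu(q)=1$ has a root in $I_0$.

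Put $\zeta=\sup|\ddot q|$. Model (2) satisfies these conditions for small $\delta$, with $\zeta=0$.

### 3.3 Identification and nuisance functions

Define
$$o=\frac{1-\pi}{\pi},\qquad m=\mu(Yq),\qquad c=\frac{\mu(Y\dot q)}{\mu(\dot q)}.$$
Then $E[Y(1)]=\psi(\gamma):=E\{TY+(1-T)m\}$. By Theorem 1 of Nabi et al., the nonparametric influence function is $\phi_\gamma=g_\gamma-\psi(\gamma)$, where
$$g_\gamma=TY+(1-T)m+To\{(Y-c)\,q(Y,X;\gamma,h)+c-m\}.\tag{3}$$
Since $\mu(\dot q)\ge\delta^2$, the functions $h,m,c$ and $g_\gamma$ are bounded and Lipschitz in $\gamma$, uniformly over $\mathcal C$.

**Lemma 1** *Let $\tilde g_\gamma$ be (3) evaluated at any bounded functions $(\tilde o,\tilde h,\tilde m,\tilde c)$ of $X$, with $\tilde h\in I_0$. Then*
$$E(\tilde g_\gamma-g_\gamma\mid X)=-\pi\{(\tilde o-o)(\tilde m-m)+\tilde o\,\mu(\dot q)(\tilde h-h)(\tilde c-c)\}+O\{\zeta(\tilde h-h)^2\}.$$

**Proof.** Taylor expansion in $h$ gives
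$$\mu\{(Y-\tilde c)q(\tilde h)\}=m-\tilde c-\mu(\dot q)(\tilde h-h)(\tilde c-c)+O\{\zeta(\tilde h-h)^2\}.\tag{4}$$
Substitute this in (3) and use $1-\pi=\pi o$. □

We call $a_\gamma=(o,h)$ the *weights* and $b_\gamma=(m,c)$ the *regressions*. Under (2), the bias vanishes if either block is correct. This extends the entangled approach to the tail-matching tilt.

For the exponential tilt, $m=c$, and (3) involves the weights only through $r=oh$. When $\tilde m=\tilde c$, Lemma 1 reduces to $-\pi\mu(e^{\gamma s})(\tilde r-r)(\tilde c-c)$. In this case we take $a_\gamma=r_\gamma$ and $b_\gamma=c_\gamma$, the nuisance functions of Rotnitzky et al. (2021).

## 4 INFERENCE

Suppose arbitrary learners supply $\hat a_\gamma$ and $\hat b_\gamma$ at $n$ equally spaced points of $\Gamma$. At any other $\gamma$, use the nearest grid point. We truncate the estimates to the known bounded ranges of their targets. Their errors are
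$$A(\gamma)=\|\hat a_\gamma-a_\gamma\|,\qquad B(\gamma)=\|\hat b_\gamma-b_\gamma\|+\zeta\|\hat h_\gamma-h_\gamma\|.\tag{5}$$
No compatibility among the estimates is assumed.

### 4.1 Modeling and estimation of *P*

Each estimate asserts that a residual has conditional mean zero. The residuals are
$$\begin{aligned}V_o&=1-T-T\hat o,&V_h&=T\{q(\hat h)-1\},\\ V_c&=T\dot q(\hat h)(Y-\hat c),&V_m&=T\{(Y-\hat c)q(\hat h)+\hat c-\hat m\}.\end{aligned}\tag{6}$$
For the exponential tilt we use only $V_c$ and $V_r=1-T-T\hat re^{\gamma s}$.

Collect the residuals from all grid points as $V_1,\dots,V_N$, with $N\le4n$, and divide them by a common constant so that $|V_j|\le1$. For a distribution $p'$, let $p'V_j(x)$ be the mean of $V_j$ under $p'$ at covariate value $x$. Thus $pV_j=E(V_j\mid X)$.

We want one fit that respects each assertion to the extent that it is true. Take observations $Z_1,\dots,Z_{n'}$ independent of the learners, and set $\lambda_{j1}=1$. For $i=1,\dots,n'$:

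1. For each $x$, let $p_i(x)$ minimize $\sum_j\lambda_{ji}\{p'V_j(x)\}^2$ over $p'\in\mathcal C$. Put $v_{ji}=p_iV_j$.
2. Put $W_{ji}=v_{ji}(X_i)\{v_{ji}(X_i)-V_j(Z_i)\}$ and $\lambda_{j,i+1}=\lambda_{ji}(1+W_{ji}/12)$.

The *merged fit* is $\tilde p=n'^{-1}\sum_ip_i$. A measurable minimizer exists because $\mathcal C$ is compact and metrizable and the objective is continuous in $p'$ (Aliprantis and Border, 2006, Theorem 18.19). For an outcome with finitely many values, Step 1 is a convex quadratic program.

**Theorem 1** ***Merging.*** *Let*
$$\Delta=\max_{j\le N}\big\{\|\tilde pV_j-pV_j\|^2-\|pV_j\|^2\big\}.$$
*Conditionally on the learners, $E\exp(n'\Delta/48)\le N$.*

**Proof.** See Appendix A. □

The $j$th assertion estimates $pV_j$ by zero, with squared error $\|pV_j\|^2$. The merged fit does as well for every $j$, up to order $\log N/n'$. This is the familiar price of choosing among $N$ estimates of a single regression function (Tsybakov, 2003).

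### 4.2 Estimation of $E[Y(1)]$

Split the sample into three nearly equal parts. Train the learners on the first and merge them on the second. On the third, evaluate (3) with all nuisance functions computed from the merged fit. Rotate the parts, and let $\hat\psi(\gamma)$ be the average of the $n$ values.

This is the split sample one-step estimator of Nabi et al., with a different estimate of $P$. Within each rotation, the same distribution is used for every $\gamma$. Let $A(\gamma)$ and $B(\gamma)$ now denote the largest errors over the three rotations, and put $\rho_n=\sqrt{\log n/n}$.

**Theorem 2** ***Double robustness from one fit.*** *Under the conditions of Section 3, with probability at least $1-C/n$,*
$$\Big|\hat\psi(\gamma)-\psi(\gamma)-\frac1n\sum_{i=1}^n\phi_\gamma(Z_i)\Big|\le C\{A(\gamma)+\rho_n\}\{B(\gamma)+\rho_n\}\quad\text{for all }\gamma\in\Gamma .$$
*The constant does not depend on $P$ or on the learners.*

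**Proof.** See Appendix B. □

Thus $\hat\psi(\gamma)$ is consistent if either $A(\gamma)$ or $B(\gamma)$ tends to zero in probability. If
$$A(\gamma)B(\gamma)=o_P(n^{-1/2}),\qquad A(\gamma)+B(\gamma)=o_P\{(\log n)^{-1/2}\},$$
then $\sqrt n\{\hat\psi(\gamma)-\psi(\gamma)\}\to\mathcal N(0,E\phi_\gamma^2)$ in distribution. Failure of the learners at other values of $\gamma$ does not affect either conclusion.

Under (2) this is full double robustness. When $q$ is nonlinear in $h$, the error in $h$ enters both factors.

**Remark 1** *Under the exponential tilt, the odds of $T=0$ given $X$ and $Y(1)$ are $r_\gamma(X)e^{\gamma s}$. Suppose they follow a logistic model at the true value $\gamma^\circ$, so that a parametric learner attains $A(\gamma^\circ)=O_P(n^{-1/2})$. Then $\hat\psi(\gamma^\circ)$ has error $O_P(\rho_n)$, however complicated the outcome distribution is. The merged fit is never told $\gamma^\circ$.*

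## 5 THE GAIN FROM ENTANGLEMENT

Remark 1 describes a value of $\gamma$ at which a nuisance function is unusually easy to learn. We now ask how many such values there can be. This section assumes model (2).

### 5.1 A sharp bound

The *exponent* of a sequence $e_n\ge0$ is
$$\operatorname{ex}(e_n)=\liminf_{n\to\infty}\frac{\log(1/e_n)}{\log n}.$$
Let $\mathcal P$ be any nonempty set of observed data distributions with $p(x)\in\mathcal C$. It may be defined by smoothness, sparsity, parametric form or anything else. Let $\theta_\gamma$ be either $a_\gamma$ or $b_\gamma$, and define
$$\begin{aligned}\alpha(\gamma)&=\tfrac12\wedge\operatorname{ex}\Big[\inf_{\hat\theta}\sup_{P\in\mathcal P}\big(E\|\hat\theta-\theta_\gamma\|^2\big)^{1/2}\Big],\\ \alpha_*&=\tfrac12\wedge\operatorname{ex}\Big[\inf_{\tilde p}\sup_{P\in\mathcal P}\Big(E\big\|\sup_{\gamma\in\Gamma}|\theta_\gamma(\tilde p)-\theta_\gamma(p)|\big\|^2\Big)^{1/2}\Big].\end{aligned}$$
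The first infimum is over all estimators, which may be designed for that one $\gamma$. The second is over fits, which must serve every $\gamma$. Clearly $\alpha(\gamma)\ge\alpha_*$.

The *logarithmic Hausdorff measure* of a set $S\subset\mathbb R$ is
$$\mathcal H(S)=\lim_{\epsilon\downarrow0}\mathcal H_\epsilon(S),\qquad\mathcal H_\epsilon(S)=\inf\sum_i\frac1{\log(1/|I_i|)},$$
where the infimum is over countable covers of $S$ by intervals of length at most $\epsilon$. Every set of positive Hausdorff dimension, and in particular every set of positive length, has $\mathcal H=\infty$.

**Theorem 3** ***Total gain.*** *Under (2), for every such $\mathcal P$ and for either nuisance block,*
$$\int_\Gamma\{\alpha(\gamma)-\alpha_*\}\,d\mathcal H(\gamma)\le\frac{\alpha_*}{\log4}.\tag{7}$$
*In particular, $\alpha(\gamma)=\alpha_*$ outside a set of Hausdorff dimension zero.*

**Proof.** See Appendices C and D. □

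The exceptional set need not be countable, and the constant cannot be improved.

**Theorem 4** ***Sharpness.*** *Let $0<\alpha_0\le1/4$. Take the linear tilt, $\Gamma=[0,1]$ and $\theta_\gamma=r_\gamma$. There is a model with $\pi\equiv1/2$ in which $\alpha_*=\alpha_0$, $\alpha(\gamma)=1/2$ on an uncountable compact set, and equality holds in (7).*

**Proof.** See Appendix E. □

**Remark 2** *An analyst may assume a different model $\mathcal P_\gamma$ at each $\gamma$, each permitting exponent $\alpha\le1/2$. The distributions that leave every $\gamma$ in a set $S$ unrefuted form $\mathcal P=\bigcap_{\gamma\in S}\mathcal P_\gamma$. If $S$ has positive dimension, Theorem 3 shows that one fit attains exponent $\alpha$ over $\mathcal P$ on all of $\Gamma$.*

### 5.2 The rate required of the outcome model

For the linear tilt, $\alpha_*$ can be described without mentioning $\gamma$. Measure the error in the outcome distribution by its moments:
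$$\operatorname{dist}(\tilde F,F)=\sum_{k\ge1}\frac{|\tilde\mu(Y^k)-\mu(Y^k)|}{k!}.$$
Let $\alpha_\pi$ and $\alpha_F$ be the minimax exponents over $\mathcal P$ for estimating $\pi$ and $F$. They are defined like $\alpha(\gamma)$, with losses $\|\tilde\pi-\pi\|$ and $\|\operatorname{dist}(\tilde F,F)\|$.

**Corollary 1** *Take the linear tilt. Outside a set of $\gamma$ of dimension zero, the minimax exponents of $r_\gamma$ and $c_\gamma$ are $\alpha_\pi\wedge\alpha_F$ and $\alpha_F$, respectively. Their sum exceeds $1/2$ if and only if*
$$\alpha_F>1/4\quad\text{and}\quad\alpha_\pi+\alpha_F>1/2 .\tag{8}$$
*Plugging in estimators of $\pi$ and $F$ that attain $\alpha_\pi$ and $\alpha_F$ attains these two exponents at every $\gamma$.*

**Proof.** See Appendix D. □

At the level of exponents, (8) is the requirement of Nabi et al. Double robustness therefore does not relax it outside the exceptional set, even if $\pi$ is known. At $\gamma=0$, by contrast, knowledge of $\pi$ removes the need for any outcome model. Experience under ignorability is thus a poor guide to the rest of the curve.

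### 5.3 Observable implications

The next result concerns a single distribution and involves no estimator.

**Corollary 2** *Assume (2), let $X\in[0,1]^d$, and fix a version of $p(x)$ and a number $\sigma>0$. At least one of the following holds.*

1. *For every $\gamma\in\Gamma$, the function $\theta_\gamma$ is Hölder of every order below $\sigma$.*
2. *The set of $\gamma\in\Gamma$ at which $\theta_\gamma$ is Hölder of order $\sigma$ has finite logarithmic measure.*

**Proof.** See Appendix D. □

Consider the exponential tilt, and assume only that the true selection function $r_\gamma$ is smooth. In the first case, the observed odds $r_0$ and the tilted moments $\mu(e^{\gamma s})=r_0/r_\gamma$ are all essentially as smooth. The assumption is then a model for the observed data. In the second case, the assumption confines the amount of unmeasured confounding to a set of dimension zero determined by $P$.

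## 6 DISCUSSION

For the tilts in (2), an analyst can work with one fitted distribution and retain doubly robust consistency and product-rate efficiency. Nuisance models tailored to $\gamma$ improve rate exponents only at exceptional values. A belief that the true $\gamma$ is one of them is a substantive assumption about confounding, and Theorem 2 benefits from it without building it into the fit.

Theorem 1 uses nothing about tilts. It applies to other collections of incompatible working models whose correctness is expressed by bounded conditional moment restrictions.

Some limits should be noted. When one nuisance estimate is inconsistent, Theorem 2 gives a rate but not asymptotic normality. Section 5 concerns exponents, so it does not exclude gains in constants or subpolynomial factors. It also concerns nuisance functions and the product-rate condition, rather than the minimax risk of $\psi(\gamma)$ in each model. Finally, it uses the exponential form of (2), and we make no corresponding claim for arbitrary dependence on $\gamma$ in (1).

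## APPENDIX A: PROOF OF THEOREM 1

Write $v_j=pV_j$, and let $E_i$ denote expectation given the learners and $Z_1,\dots,Z_{i-1}$. Since $|W_{ji}|\le2$, all weights are positive.

The set $\mathcal C$ is convex and contains $p(x)$. The first-order condition in Step 1 therefore gives
$$\sum_j\lambda_{ji}v_{ji}(x)\{v_{ji}(x)-v_j(x)\}\le0\quad\text{for every }x.$$
Hence $\sum_j\lambda_{ji}E_iW_{ji}\le0$, and so $E\sum_j\lambda_{j,n'+1}\le N$.

Put $D_{ji}=\|v_{ji}-v_j\|^2-\|v_j\|^2$. For $|u|\le1/6$ we have $(1+u)^{-1}\le1-u+\tfrac65u^2$. Also $E_iW_{ji}^2\le4\|v_{ji}\|^2$. It follows that
$$E_i(1+W_{ji}/12)^{-1}\le1-\frac{\|v_{ji}\|^2-\langle v_{ji},v_j\rangle}{12}+\frac{\|v_{ji}\|^2}{24}=1-\frac{D_{ji}}{24}\le e^{-D_{ji}/24}.$$
Thus $M_j=\exp(\sum_iD_{ji}/24)/\lambda_{j,n'+1}$ has mean at most one. By convexity, $n'\Delta\le\max_j\sum_iD_{ji}$. The Cauchy–Schwarz inequality gives
$$Ee^{n'\Delta/48}\le E\sum_j(M_j\lambda_{j,n'+1})^{1/2}\le\Big(E\sum_jM_j\Big)^{1/2}\Big(E\sum_j\lambda_{j,n'+1}\Big)^{1/2}\le N.\qquad\square$$

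## APPENDIX B: PROOF OF THEOREM 2

Let $\tilde A(\gamma)$ and $\tilde B(\gamma)$ be the errors (5) of the nuisance functions computed from the merged fit.

**Lemma B1** *At every grid point, $\tilde A\le C(A+\Delta_+^{1/2})$ and $\tilde B\le C(B+\Delta_+^{1/2})$.*

**Proof.** Let $p'\in\mathcal C$, and mark its nuisance functions by primes. Up to the common scaling of the residuals,
$$\begin{aligned}p'V_o&=\pi'(o'-\hat o),\qquad |p'V_h|\asymp|h'-\hat h|,\\ p'V_c&=\pi'\mu'\{\dot q(h')\}(c'-\hat c)+O(\zeta|h'-\hat h|),\\ p'V_m&=\pi'(m'-\hat m)+O(|c'-\hat c|+\zeta|h'-\hat h|).\end{aligned}$$
The second relation uses $\mu'(\dot q)\ge\delta^2$, and the last uses (4). For the exponential tilt, $p'V_r=\pi'\mu'(e^{\gamma s})(r'-\hat r)$. All leading coefficients are bounded above and away from zero.

Taking $p'=p$ bounds the norms $\|pV\|$ of the weight residuals by $CA$. It also gives $\|pV_c\|+\|pV_m\|+\zeta\|pV_h\|\le CB$. By the definition of $\Delta$, every residual satisfies $\|\tilde pV\|\le2\|pV\|+\Delta_+^{1/2}$.

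Now take $p'=\tilde p$ and solve the displayed relations in order. This bounds the distances from the merged nuisance functions to the learners. The triangle inequality completes the proof. □

By Theorem 1 and Markov's inequality, $\Delta\le C\rho_n^2$ in all three rotations with probability at least $1-3/n$. Work on this event.

In one rotation, condition on the first two parts of the sample. Lemma 1 and the Cauchy–Schwarz inequality give
$$|E(\tilde g_\gamma-g_\gamma)|\le C\tilde A\tilde B.$$
The variable $\tilde g_\gamma-g_\gamma$ is bounded and has standard deviation at most $C(\tilde A+\tilde B)$. Apply Bernstein's inequality on the third part, with a union bound over the grid. With probability at least $1-C/n$, each sample mean differs from its expectation by at most $C\{\rho_n(\tilde A+\tilde B)+\rho_n^2\}$.

By Lemma B1, both contributions are at most $C(A+\rho_n)(B+\rho_n)$. Averaging the rotations proves the theorem on the grid. Moving to any other $\gamma$ changes $A$, $B$ and the left side by $O(1/n)$, which is absorbed in the bound. □

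## APPENDIX C: AN INEQUALITY FOR ENTIRE FUNCTIONS

Put $\kappa=1/\log4$. Fix $K\ge1$, $\tau>0$ and $R\ge1$ with $\Gamma\subset[-R,R]$. Write $|f|_R=\max_{|z|\le R}|f(z)|$.

Let $\mathcal E$ be the class of entire functions with $|f(z)|\le Ke^{\tau|z|}$ and $|f|_R\le1$. The second condition can always be arranged by a common rescaling. For nonzero $f\in\mathcal E$, put $L=\log(1/|f|_R)$.

Call a nonzero finite measure $\nu$ on $\Gamma$ *admissible* if $\nu(I)\le1/\log(1/|I|)$ for all sufficiently short intervals $I$. Write $|\nu|$ for its mass. Constants below may depend on $\eta,\nu,K,\tau,R$, but not on $f$.

**Lemma C1** *Let $\eta>0$. For every nonzero $f\in\mathcal E$ there are complex points $z_1,\dots,z_k$ with $k\log^+k\le(1+\eta)L+C$ and*
$$\log\frac1{|f(\gamma)|}\le(1+\eta)L+C+\sum_{i\le k}\log^+\frac1{|\gamma-z_i|},\qquad\gamma\in\Gamma.$$

**Proof.** Move the origin to a point of the disc at which $|f|=e^{-L}$. Then $\Gamma$ lies in $|z|\le2R$. For small $\epsilon>0$, put
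$$R_1=2R/\epsilon,\qquad R_2=3R_1+\epsilon L,\qquad M=Ke^{\tau(R+R_2)}.$$
Then $|f|\le M$ on $|z|\le R_2$, and $\Lambda:=L+\log M\le(1+\tau\epsilon)L+C$.

Let $z_1,\dots,z_k$ be the zeros of $f$ in $|z|<R_1$, with multiplicity. Define
$$G_i(z)=\log\frac{|R_2^2-\bar z_iz|}{R_2|z-z_i|},\qquad u=\log\frac M{|f|}-\sum_iG_i .$$
The function $u$ is harmonic on $|z|<R_1$. It is nonnegative, by the maximum principle applied to $f$ divided by its Blaschke factors on $|z|\le R_2$.

We have $u(0)+\sum_iG_i(0)=\Lambda$ and $G_i(0)\ge\log(R_2/R_1)$. Hence $k\le\Lambda/\log(R_2/R_1)$. So $k$ is bounded when $L$ is bounded, and $k\le\{1+\tau\epsilon+o(1)\}L/\log L$ as $L\to\infty$. This gives the bound on $k\log^+k$.

For $|z|\le2R$, Harnack's inequality gives $u(z)\le u(0)(1+\epsilon)/(1-\epsilon)$. Also
$$G_i(z)\le G_i(0)+\log(2R_1)+\log^+(1/|z-z_i|).$$
Sum these bounds, use $k=o(L)$, and take $\epsilon$ small. □

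The next lemma produces the constant in (7).

**Lemma C2** *Let $\nu$ be admissible, and put*
$$U_J(\gamma)=\int\min\Big\{\log^+\frac1{|\gamma-\gamma'|},\,J\log2\Big\}\,d\nu(\gamma').$$
*For every $\eta>0$, $\nu\{U_J>(\kappa+\eta)\log J\}\to0$ as $J\to\infty$.*

**Proof.** *Reduction to dyadic intervals.* Let $I_j$ be the dyadic interval of length $2^{-j}$ containing $\gamma$, and put $u_j=2^{-j}/j^2$. Under a uniform random shift of the grid, $\gamma$ lies within $u_j$ of an endpoint of $I_j$ with probability at most $2/j^2$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix a shift for which this happens only finitely often, for $\nu$-almost every $\gamma$.

Put $d_j=j\log2\cdot\nu(I_j)$. Admissibility gives $d_j\le1$ for all $j\ge j_0$. We have
$$U_J(\gamma)=\int_{2^{-J}}^1\nu\{\gamma':|\gamma'-\gamma|<u\}\,\frac{du}u .$$
Split this integral at the points $u_j$, and use $\log(u_j/u_{j+1})\le\log2+2/j$. For almost every $\gamma$ there is a finite $C(\gamma)$ with
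$$U_J(\gamma)\le C(\gamma)+\sum_{j=j_0}^Jd_j/j.\tag{9}$$

*A function that decreases on average under splitting.* For $0<d\le1$, let
$$G(d)=\kappa\log d-d,\qquad\Phi(d)=\max\{G(d),-2\}.$$
The function $\Phi$ is bounded and Lipschitz, and $\Phi-G$ is nonincreasing. We claim that, for $0<\omega\le1/2$,
$$\omega\Phi(\omega d)+(1-\omega)\Phi\{(1-\omega)d\}-\Phi(d)\le0.\tag{10}$$

For $d\le\kappa$ this holds because $\Phi$ is nondecreasing on $(0,\kappa]$. For $d>\kappa$ we have $G(d)\ge-1$ and $G\{(1-\omega)d\}>-2$. There are two cases.

If $\Phi(\omega d)=-2$, the left side of (10) is at most $-\omega+(1-\omega)\omega d\le0$. Otherwise it equals
$$\kappa\{\omega\log\omega+(1-\omega)\log(1-\omega)\}+2\omega(1-\omega)d.$$
This is nonpositive because binary entropy is at least $4\log2\cdot\omega(1-\omega)$ (Topsøe, 2001). The claim follows.

*Summation.* Draw $\gamma$ from $\nu/|\nu|$. Put $d_j^-=d_j\nu(I_{j+1})/\nu(I_j)$ and $\xi_j=\Phi(d_j^-)-\Phi(d_j)$. By (10), $E(\xi_j\mid I_j)\le0$.

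Since $d_{j+1}=(1+1/j)d_j^-$ and $\Phi-G$ is nonincreasing,
$$\Phi(d_{j+1})-\Phi(d_j^-)\le\kappa\log(1+1/j)-\frac{d_{j+1}}{j+1}.$$
Summing over $j$ gives
$$\sum_{j=j_0}^Jd_j/j\le\kappa\log J+C+\sum_{j=j_0}^{J-1}\xi_j.\tag{11}$$

Moreover, $|\xi_j|\le C(d_j-d_j^-)$ and
$$\sum_{j=j_0}^{J-1}(d_j-d_j^-)=d_{j_0}-d_J+\sum_{j=j_0}^{J-1}\frac{d_{j+1}}{j+1}\le1+\log J.$$
The martingale $\sum_j\{\xi_j-E(\xi_j\mid I_j)\}$ therefore has variance $O(\log J)$. Chebyshev's inequality, (9) and (11) complete the proof. □

**Lemma C3** *Let $\nu$ be admissible and $0<\eta<|\nu|$. For every nonzero $f\in\mathcal E$ there is a Borel set $S\subset\Gamma$ with $\nu(S)\ge|\nu|-\eta$ and*
$$\int_S\log\frac1{|f|}\,d\nu\le(|\nu|+\kappa+\eta)L+C.$$

**Proof.** Take $z_1,\dots,z_k$ from Lemma C1, and let $J=J_0+\lceil4k/\eta\rceil$ for a large constant $J_0$.

Remove from $\Gamma$ the set where $U_J>(\kappa+\eta)\log J$. By Lemma C2, its mass is at most $\eta/2$. Also remove all points within $2^{-J}$ of some $z_i$. Their mass is at most $k/\{(J-1)\log2\}\le\eta/2$. Let $S$ be what remains.

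Choose $\gamma_i\in S$ whose distance from $z_i$ is at most twice the distance from $z_i$ to $S$. For $\gamma\in S$ we have $|\gamma-\gamma_i|\le3|\gamma-z_i|$ and $|\gamma-z_i|\ge2^{-J}$. Therefore
$$\int_S\log^+\frac1{|\gamma-z_i|}\,d\nu\le U_J(\gamma_i)+|\nu|\log3\le(\kappa+\eta)\log^+k+C.$$
The sum over $i$ is at most $(\kappa+2\eta)k\log^+k+C$. Lemma C1 now bounds the required integral by $(1+\eta)(|\nu|+\kappa+2\eta)L+C$. Starting with a smaller $\eta$ gives the statement. □

**Proposition C4** *For each $n$, let $\mathcal F_n$ be a nonempty family of random elements of $\mathcal E$. Put*
$$e_n(\gamma)=\sup_{f\in\mathcal F_n}\{E|f(\gamma)|^2\}^{1/2},\qquad\beta(\gamma)=\operatorname{ex}\{e_n(\gamma)\},\qquad\beta_*=\operatorname{ex}\Big\{\sup_{f\in\mathcal F_n}(E|f|_R^2)^{1/2}\Big\}.$$
*Then $\beta(\gamma)\ge\beta_*$, and if $\beta_*<\infty$,*
$$\int_\Gamma(\beta-\beta_*)\,d\mathcal H\le\kappa\beta_*.$$
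*Furthermore, $\beta_*$ is unchanged if $|f|_R$ is replaced by $\sup_\Gamma|f|$.*

**Proof.** The first assertion is clear, as is the case $\beta_*=\infty$.

Let $S_1,\dots,S_l\subset\Gamma$ be disjoint compact sets, and let $\beta_1,\dots,\beta_l>\beta_*$ be finite. Suppose that $e_n\le n^{-\beta_i}$ on $S_i$ for all $n\ge n_0$. We first prove
$$\sum_i(\beta_i-\beta_*)\mathcal H(S_i)\le\kappa\beta_*.\tag{12}$$

Take $\epsilon<1$ smaller than the gaps between the sets. The function $t\mapsto\mathcal H_\epsilon\{S_i\cap(-\infty,t]\}$ is bounded and nondecreasing. By subadditivity, its increment over an interval $I$ of length at most $\epsilon$ is at most $1/\log(1/|I|)$. It is constant on intervals that miss $S_i$. It is thus the continuous distribution function of a measure on $S_i$ with mass $\mathcal H_\epsilon(S_i)$.

Let $\nu$ be the sum of these measures. We may suppose it is nonzero, and then it is admissible. Let $b(\gamma)=\beta_i$ on $S_i$, and put
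$$Q_n(f)=\int n^{b(\gamma)}|f(\gamma)|\,d\nu,\qquad\bar b=\int b\,d\nu-\eta\max_i\beta_i .$$
Minkowski's inequality gives $EQ_n^2\le|\nu|^2$ for $f\in\mathcal F_n$ and $n\ge n_0$.

Jensen's inequality on the set $S$ of Lemma C3 gives
$$\bar b\log n-(|\nu|+\kappa+\eta)L-C\le\nu(S)\log\frac{Q_n}{\nu(S)}\le|\nu|\log(1+Q_n)+1.$$
Hence
$$|f|_R\le C(1+Q_n)\,n^{-\bar b/(|\nu|+\kappa+\eta)},$$
which also holds for $f=0$. Take second moments and let $\eta\downarrow0$. This yields $\int b\,d\nu\le\beta_*(|\nu|+\kappa)$. Letting $\epsilon\downarrow0$ proves (12).

Each $e_n$ is lower semicontinuous. For $t>\beta_*$, the sets $\{e_n\le n^{-t}\text{ for all }n\ge n_0\}$ are therefore compact. They increase with $n_0$ and cover $\{\beta>t\}$. By (12) with $l=1$, $\mathcal H\{\beta>t\}<\infty$.

So $\mathcal H$ restricted to $\{\beta>t\}$ is a finite Borel measure, and is inner regular. Given $\beta_*<\beta_1<\dots<\beta_l<\beta_{l+1}=\infty$, each set $\{\beta_i<\beta\le\beta_{i+1}\}$ can be approximated from within by a compact set to which (12) applies. Refining the levels gives the integral inequality.

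Finally, the exponent based on $\sup_\Gamma|f|$ lies between $\beta_*$ and $\inf_\Gamma\beta$. These are equal because $\mathcal H(\Gamma)=\infty$. □

## APPENDIX D: PROOFS OF THEOREM 3 AND THE COROLLARIES

Under (2), put $D_p(\gamma)=\mu(we^{\gamma s})$. Then
$$h=\frac{\mu(w)}{D_p},\qquad c=\frac{\mu(Ywe^{\gamma s})}{D_p},\qquad m=\mu\{Y(1-w)\}+\mu(w)c,\qquad r=oh.$$
So $D_p$, and $D_p$ times any coordinate of $\theta_\gamma(p)$, extend to entire functions of $\gamma$. They are bounded by $Ce^{\tau|\gamma|}$, uniformly in $x$ and $p(x)\in\mathcal C$. On $\Gamma$, $D_p$ is bounded above and away from zero.

**Proof of Theorem 3.** The minimax root mean squared error for $\theta_\gamma$ is Lipschitz in $\gamma$, uniformly in $n$. In particular, $\alpha$ is Borel measurable.

At each grid point, train on half the sample a learner whose maximum risk is within $1/n$ of the minimax risk. Use constants for the other nuisance block. Merge on the other half.

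Theorem 1 gives $E\Delta_+\le C\rho_n^2$. By Lemma B1, with $\zeta=0$, and Lipschitz continuity, the merged fit estimates $\theta_\gamma$ with exponent at least $\alpha(\gamma)$ at every $\gamma$.

Consider the coordinates of
$$f(\gamma)=\{\theta_\gamma(\tilde p)-\theta_\gamma(p)\}D_{\tilde p}(\gamma)D_p(\gamma),$$
evaluated at an independent draw of $X$. After a common rescaling, they are random elements of a class $\mathcal E$. Let $\mathcal F_n$ collect them over all $P\in\mathcal P$. In Proposition C4, we then have $\beta(\gamma)\ge\alpha(\gamma)$, and $\beta_*$ is the exponent of the merged fit over the whole curve.

If $\beta_*\ge1/2$, then $\alpha(\gamma)=\alpha_*=1/2$. Otherwise $\beta_*\le\alpha_*$, and
$$\int(\alpha-\alpha_*)\,d\mathcal H\le\int(\beta-\beta_*)\,d\mathcal H\le\kappa\beta_*\le\kappa\alpha_*.$$
Each set $\{\alpha>\alpha_*+1/k\}$ has finite logarithmic measure, so their union has dimension zero. □

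**Proof of Corollary 1.** Fix a sequence of fits, and write $M(z)=\mu(e^{zY})$. By the exponent of an error we mean that of its root mean square, maximized over $\mathcal P$. By Proposition C4, suprema of an entire error over an interval and over any disc containing it have the same exponent. Take $R\ge2$.

The power series and Cauchy's estimate give
$$\sup_{[-1,1]}|\tilde M-M|\le\operatorname{dist}(\tilde F,F)\le|\tilde M-M|_R.$$
All three errors therefore have the same exponent.

For $r$, use $f=\tilde M/\tilde o-M/o$. On $\Gamma$ we have $|f|\asymp|\tilde r-r|$. Since $|f(0)|\asymp|\tilde\pi-\pi|$, we also have $|f|_R\asymp|\tilde\pi-\pi|+|\tilde M-M|_R$. The whole-curve exponent for $r$ is thus the smaller of those for $\pi$ and $F$.

For $c$, use $f=\tilde M'M-M'\tilde M$, with derivatives in $z$. On $\Gamma$ we have $|f|\asymp|\tilde c-c|$. Cauchy's estimate gives $|f|_R\le C|\tilde M-M|_{R+1}$. Integrating $\{\log(\tilde M/M)\}'=f/(\tilde MM)$ from zero gives $\sup_{[-1,1]}|\tilde M-M|\le C|f|_R$. The whole-curve exponent for $c$ is thus that for $F$.

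When $w\equiv1$, the estimates of $\pi$ and $F$ can be chosen separately. Optimize over them and apply Theorem 3. □

**Proof of Corollary 2.** Fix an integer $\ell>\sigma$, and let $\nabla_u^\ell$ be the $\ell$th difference in $x$ with step $u$. Let $\mathcal F_n$ consist of the coordinates of the nonrandom functions
$$\gamma\mapsto\nabla_u^\ell\theta_\gamma(x)\prod_{i=0}^\ell D_{p(x+iu)}(\gamma),\qquad|u|\le1/n,$$
with all points in the cube. After a common rescaling, Proposition C4 applies.

If $\beta_*\ge\sigma$, the $\ell$th differences of every $\theta_\gamma$ are $O(|u|^{\sigma'})$ for all $\sigma'<\sigma$. By the standard characterization of Hölder spaces through differences, this is the first alternative.

If $\beta_*<\sigma$, every $\gamma$ at which $\theta_\gamma$ is Hölder of order $\sigma$ has $\beta(\gamma)\ge\sigma$. These values have logarithmic measure at most $\kappa\beta_*/(\sigma-\beta_*)$. □

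## APPENDIX E: PROOF OF THEOREM 4

Choose $t$ with $\alpha_0(1+\kappa t)=1/2$. Since $\alpha_0\le1/4$, we have $t>1$.

*The exceptional set.* Put $l_i=\exp(-t2^i)$. Start with $[0,l_0]$, and repeatedly replace each interval of length $l_i$ by its two end intervals of length $l_{i+1}=l_i^2$. Let $S$ be the resulting Cantor set, and let $\nu_0$ give mass $2^{-i}$ to each interval of level $i$.

Suppose an interval $I$ meets $S$ in more than one point. Let $i$ be the last level at which $I\cap S$ lies in one interval. Then $|I|\ge l_i-2l_i^2$ and $\nu_0(I)\le t/\log(1/l_i)$. Hence $\nu_0(I)\le\{t+o(1)\}/\log(1/|I|)$ as $|I|\to0$. Summing over any cover gives $\mathcal H(S)\ge1/t$.

*The outcome distributions.* For $j\ge1$, let $k=2^j$, and let $z_1=0,z_2,\dots,z_k$ be the left endpoints at level $j$. Expand
$$\prod_{i\le k}(u-e^{z_i/k})=\sum_{l=0}^kb_lu^l.$$
Then $\sum_lb_l=0$ and $\sum_l|b_l|=\prod_i(1+e^{z_i/k})=e^{O(k)}$.

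Let $F_j^+$ and $F_j^-$ be the normalized positive and negative parts of the signed measure with mass $b_l$ at $l/k$. They have disjoint supports in $[0,1]$. The difference $f_j$ of their moment generating functions satisfies
$$|f_j(\gamma)|=e^{O(k)}k^{-k}\prod_i|\gamma-z_i|,\qquad\gamma\in[0,1].$$
In particular, $|f_j(1)|=e^{O(k)}k^{-k}$.

Now let $\gamma\in S$ and $0\le i<j$. Exactly $k2^{-i-1}$ endpoints share their level $i$ interval with $\gamma$ but not their level $i+1$ interval. Each is within $l_i$ of $\gamma$. The product above is therefore at most $e^{-tkj/2}=k^{-\kappa tk}$.

With $N_j=\lceil k^{k/\alpha_0}\rceil$, we have shown that
$$|f_j(1)|=N_j^{-\alpha_0+o(1)},\qquad\sup_S|f_j|\le N_j^{-1/2+o(1)}.\tag{13}$$

*The model.* A distribution in $\mathcal P$ is specified as follows. Choose $j$, and let $X$ be uniform on a known set of $N_j$ points, these sets being disjoint for different $j$. Put $\pi\equiv1/2$. At each point, let $F(\cdot\mid x)$ be either $F_j^+$ or $F_j^-$. The two possible values of $r_\gamma(x)$ differ by an amount comparable to $|f_j(\gamma)|$.

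For the lower bound, take $n=N_j$ and choose the signs independently at random. A new covariate value is absent from the sample with probability at least $1/4$, and its sign is then independent of the data. By (13), $\alpha_*\le\alpha(1)\le\alpha_0$.

For the upper bound, one treated observation at $x$ reveals its sign. Guessing $F_j^+$ when there is none gives mean squared error at most $C|f_j(\gamma)|^2e^{-n/(2N_j)}$. For $\gamma\in S$ and any $0<b<1/2$, this is at most
$$C_bN_j^{-2b}e^{-n/(2N_j)}\le C_b'n^{-2b},$$
uniformly in $j$. Hence $\alpha(\gamma)=1/2$ on $S$.

Combining these facts with Theorem 3,
$$\kappa\alpha_0=\frac{1/2-\alpha_0}{t}\le\int_\Gamma(\alpha-\alpha_*)\,d\mathcal H\le\kappa\alpha_*\le\kappa\alpha_0.$$
Equality holds throughout. □
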